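# Why every efficient learner gives an efficient private everlasting predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor receives one labeled sample and then answers an endless stream of unlabeled queries, with differential privacy for the sample and for every query. Naor, Nissim, Stemmer and Yan (2023) constructed such a predictor for every class of finite VC dimension. Their construction takes time exponential in the dimension, and they asked whether polynomial time is possible. We show that it is, by a black-box reduction to the non-private learner. From any $k$-class learner that uses $m$ examples, we obtain an $(\varepsilon,\delta)$-private everlasting predictor that uses $\tilde O(k^2m^3/(\alpha^4\varepsilon^2))$ labeled examples. With high probability, its risk never exceeds the expected risk of the learner by more than $\alpha$. The $t$-th query costs $\tilde O(km/\alpha^4)\cdot\mathrm{polylog}(t)$ calls to the learner. The learner need not be proper or tolerate noise, and the data need not be realizable. In particular, a class has a polynomial-time private everlasting predictor if and only if it is PAC learnable in polynomial time. The main tool is a pseudo label algorithm that probes the learner with random labels.

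## 1 Introduction

Releasing a model under differential privacy can be much harder than learning it. Thresholds on an infinite domain cannot be learned privately (Alon et al., 2019). Under cryptographic assumptions, some efficiently learnable finite classes have no efficient private learner (Bun and Zhandry, 2016). This has motivated models in which only predictions are released.

### 1.1 Private everlasting prediction

Each released prediction spends some of the privacy budget of the training set. Naor et al. (2023) showed that prediction can nevertheless go on forever. Their predictor gives pseudo labels to past queries and uses them as its next training set, so it must protect the queries too. Algorithm 1 is our version of this scheme. To *train on* a dataset means to run the learner $\mathcal A$ on a uniformly random $m$-subset of it.

> **Algorithm 1: Everlasting predictor**
>
> Input: $n$ labeled examples $S_0$. For phases $i=0,1,2,\dots$, with $n_i=2^in$:
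>
> 1. Answer each of the next $4n_i$ queries by the plurality of $v_i$ fresh independent voters. With probability $\rho$, a voter is a constant function with a uniformly random label. Otherwise it is a model trained on $S_i$.
> 2. Store the first $2n_i$ of these queries as $U_i$ and the next $n_i$ as $W_i$.
> 3. During the last $n_i$ queries, run Algorithm 2 on $(S_i,U_i,W_i)$, spreading its work evenly. It returns $S_{i+1}$, which is $U_i$ with pseudo labels.
> 4. Delete $S_i$ and $W_i$.

The difficult step is the third. A PAC learner promises nothing unless its labels agree with a concept in the class. Naor et al. restore this agreement with LabelBoost (Beimel et al., 2021), which enumerates all labelings of the data by the class. In their discussion of open problems, they ask whether the transformation from a non-private learner can be made to run in polynomial time. We settle this question.

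### 1.2 Insight

We take the theme of iterated pseudo labeling from Min, Ge and Tai (2022). They treat the learner as a black box, replace a small part of the pseudo labels by uniformly random labels, and use the learner's response to compare it with supervised learning. They assume that the learner fits correct labels and ignores random ones. A general learner does not. For example, Gaussian elimination learns parities, but one wrong label can make its system inconsistent.

We also draw random labels, as bandit exploration, and use the learner's response as feedback for *choosing* the pseudo labels. Our goal is a labeling of the new points from which the learner produces the same average model as it does from the old data. The labels need not be correct or realizable.

Such a labeling exists because the old and new points have the same distribution. To find it, we let every new point run a bandit algorithm over the $k$ labels. In each round we train on a mixture of old and new examples and compute one noisy bit, which says whether the resulting model looks new or old. With the right distribution of mixing proportions, the regrets of the points telescope to the squared distance between the two average models. This distance can be made summable over the phases, so the total drift stays small forever. The points affect one another only through the noisy bits, which gives privacy.

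Our contributions are as follows.

- We give a pseudo label algorithm that preserves the average model of an arbitrary learner (Theorem 5.4).
- We turn any learner into a private everlasting predictor with polynomial overhead in examples and time (Theorem 6.1). This covers multiclass and agnostic learning.
- We conclude that efficient PAC learning and efficient private everlasting prediction are equivalent (Corollary 6.2).

## 2 Related work

### 2.1 Theory on private prediction

Dwork and Feldman (2018) introduced private prediction. Bassily et al. (2018), Nandi and Bassily (2020) and Yan (2026) answer many queries but protect only the training set.

Naor et al. (2023) also protect the queries. For realizable binary classes of VC dimension $d$, they use $\tilde O(d^2/(\alpha\varepsilon^2))$ examples. Their algorithm is efficient when the labelings of a sample can be listed efficiently, and there can be $2^d$ or more of these. Stemmer (2024) gives efficient predictors for axis-aligned rectangles and decision stumps, and names inefficiency as a shortcoming of the generic construction. We know of no earlier efficient generic construction. Ours uses polynomially more examples than that of Naor et al.

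### 2.2 Label simulation methods

Garg et al. (2021) introduced the use of randomly labeled data to bound the risk of a trained model, and Min et al. (2022) applied it to pseudo labels. Pham et al. (2021) tune pseudo labels empirically by their effect on the student.

Building labels that fool a family of tests by iterative updates goes back to Trevisan et al. (2009) and Jetchev and Pietrzak (2014). Dwork et al. (2021) note that a hybrid argument reduces tests on many examples to tests on one. Our bandit update is Exp3 (Auer et al., 2002). Our privacy proof combines amplification by subsampling (Kasiviswanathan et al., 2011) with the idea of coordinating many agents through private signals (Kearns et al., 2014; Hsu et al., 2014).

What is new here is to make the average model the invariant of the iteration, and to preserve it privately using only calls to the learner.

## 3 Preliminary

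### 3.1 Notation

The labels are $[k]$ with $k\ge2$. Examples follow a distribution $P$ on $X\times[k]$ with marginal $D$. Datasets are indexed lists, and subsets are subsets of indices. Logarithms are natural unless a base is shown, and all functions are assumed measurable.

A randomized model $f$ maps each $x$ to a probability vector in $\mathbb R^k$. Its risk is $\mathcal E(f)=1-\mathbb E_{(x,y)\sim P}f(x)_y$. We write $\langle f,g\rangle=\mathbb E_{x\sim D}\,f(x)\cdot g(x)$, and $\langle f,g\rangle_W$ for the corresponding average over a list $W$. The associated norms are $\|\cdot\|$ and $\|\cdot\|_W$. By Cauchy–Schwarz,
$$|\mathcal E(f)-\mathcal E(g)|\le\|f-g\|.\tag{1}$$

### 3.2 Privacy and estimation tools

**Definition 3.1** (Naor et al., 2023). A predictor receives $n$ labeled examples. Before each query it selects a hypothesis, which it uses to answer that query.

*Accuracy* is measured when the examples are i.i.d. from $P$ and the queries are i.i.d. from $D$. With probability $1-\beta$, all the hypotheses ever selected must meet the risk bound.

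*Privacy* is measured against an adaptive adversary that supplies the examples and queries for two worlds. The worlds may differ in one example or in one query. The adversary sees every answer except the answer to the differing query. The predictor is $(\varepsilon,\delta)$-private if, for every finite horizon, the two views are $(\varepsilon,\delta)$-indistinguishable. That is, the probability of any event in either world is at most $e^\varepsilon$ times its probability in the other, plus $\delta$.

**Lemma 3.2** (composition; Dwork et al., 2010). *Let $\varepsilon\le1$ and $\delta\le1/2$. Consider two laws of a finite sequence of discrete variables. Suppose that, given any history, the two conditional probabilities of each value of the $s$-th variable are within a factor $e^{\varepsilon_s}$, for fixed numbers $\varepsilon_s$. If $V=\sum_s\varepsilon_s^2\le\varepsilon^2/(8\log(1/\delta))$, then the laws are $(\varepsilon,\delta)$-indistinguishable.*

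*Proof.* The $s$-th log-likelihood ratio lies in $[-\varepsilon_s,\varepsilon_s]$ and has conditional mean at most $\varepsilon_s(e^{\varepsilon_s}-1)\le2\varepsilon_s^2$. By the Azuma–Hoeffding inequality, the sum is at most $2V+\sqrt{2V\log(1/\delta)}\le\varepsilon$ with probability $1-\delta$. The same holds with the laws exchanged. ∎

**Lemma 3.3** (vector contraction; Maurer, 2016). *Let $\mathcal G$ be a class of functions $X\to\mathbb R^k$, and let $\psi:\mathbb R^k\to\mathbb R$ be 1-Lipschitz in the Euclidean norm. For fixed points $x_r$ and independent uniform signs $\xi_r,\xi_{ry}$,*
$$\mathbb E\sup_{g\in\mathcal G}\sum_r\xi_r\psi(g(x_r))\le\sqrt2\;\mathbb E\sup_{g\in\mathcal G}\sum_{r,y}\xi_{ry}\,g(x_r)_y .$$

We also use Massart's bound: for a finite set $A$ of vectors of norm at most $R$, we have $\mathbb E\max_{a\in A}\xi\cdot a\le R\sqrt{2\log|A|}$.

### 3.3 General assumption

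**Assumption 3.4.** On any $m$ labeled examples, the randomized algorithm $\mathcal A$ returns a hypothesis $X\to[k]$. Different runs use independent coins. A *call* is one run of $\mathcal A$ together with one evaluation of its output.

**Remark 3.5.** Every polynomial-time PAC learner meets this assumption with polynomial-time calls. If the learner or its hypothesis fails or exceeds its time bound, we return label 1.

We shuffle the input of $\mathcal A$, so the law of its output depends only on the multiset $Z$ of examples. Put $a_Z(x)_y=\Pr[\mathcal A(Z)(x)=y]$. The **average model** of a labeled dataset $S$ is
$$\mu_S=\mathbb E\,a_Z,\qquad Z\text{ a uniform }m\text{-subset of }S.$$

Section 4 fixes the supervised benchmark. Section 5 analyzes one relabeling step and the privacy of the whole scheme. Section 6 chooses the parameters and proves the main theorem.

## 4 Supervised learning

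Our benchmark is the expected risk of the non-private learner on true labels:
$$\mathcal E^*=\mathbb E_{Z\sim P^m}\,\mathcal E(a_Z).$$

**Proposition 4.1.** *If $S\sim P^n$ and $n\ge m$, then with probability at least $1-\beta$,*
$$\mathcal E(\mu_S)\le\mathcal E^*+m\sqrt{\log(1/\beta)/(2n)}.$$

*Proof.* The variable $\mathcal E(\mu_S)$ has mean $\mathcal E^*$. Changing one example changes it by at most $m/n$. Apply McDiarmid's inequality. ∎

By (1), it remains to keep every $\mu_{S_i}$ close to $\mu_{S_0}$.

## 5 Effectiveness analysis

### 5.1 Modified pseudo label based algorithm

One relabeling step receives a labeled list $S$ of size $n$, an unlabeled list $U$ of size $N=2n$, and an unlabeled list $W$ of size $n$. Given $\sigma,\beta\in(0,1/2]$, set
$$H=1+\sum_{j=1}^m\frac1j,\qquad \pi_0=\frac1H,\qquad \pi_j=\frac1{Hj}\quad(1\le j\le m),$$
$$\theta=\frac{\sigma}{2m},\qquad \eta=\frac{\sigma}{4km},\qquad Q=\Big\lceil\frac{16HNkm\log k}{\sigma^2}\Big\rceil,$$
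$$L=\lceil\log_2(1/\beta)\rceil,\qquad B=\Big\lceil\frac{32\log(2L/\beta)}{\sigma^2}\Big\rceil .$$

Each $u\in U$ holds a score vector $c_u\in\mathbb R^k$, which defines two distributions on labels:
$$p_u(y)\propto e^{-\eta c_u(y)},\qquad q_u(y)=(1-\theta)p_u(y)+\theta/k.$$
Thus a $\theta$ fraction of the labels drawn from $q_u$ are uniformly random. For $s\in[-1,1]$, let $\mathrm{bit}(s)$ be a fresh Bernoulli variable with mean $\frac12+\frac s4$.

> **Algorithm 2: Relabeling**
>
> 1. Make $L$ independent runs. In each run, set all $c_u=0$, draw $\tau^*$ uniformly from $[Q]$, and do the following for $\tau=1,\dots,Q$.
>
>    a. If $\tau=\tau^*$, draw a label from $q_u$ for every $u\in U$. Save this labeled list as a *candidate*.
>
>    b. Draw $j\sim\pi$, a uniform $j$-subset $J$ of $U$, and a uniform $(m-j)$-subset $I$ of $S$. Give each $u\in J$ a fresh label $y_u\sim q_u$. Run $\mathcal A$ on these $m$ examples to get $h^{\rm mix}$.
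>
>    c. Run $\mathcal A$ on a fresh uniform $m$-subset of $U$, with fresh labels from the $q_u$, to get $h^{\rm new}$. Train $h^{\rm old}$ on $S$.
>
>    d. Draw $w$ uniformly from $W$ and set
>    $$b=\mathrm{bit}\big(\mathbf 1[h^{\rm mix}(w)=h^{\rm new}(w)]-\mathbf 1[h^{\rm mix}(w)=h^{\rm old}(w)]\big).$$
>
>    e. For each $u\in J$, add $b/q_u(y_u)$ to $c_u(y_u)$.
>
> 2. For each candidate $S'$, repeat $B$ times: train $h,h'$ on $S'$ and $g,g'$ on $S$, all independently, draw $w$ uniformly from $W$, and record
>    $$\mathrm{bit}\big(\tfrac12\mathbf 1[h(w)=h'(w)]+\tfrac12\mathbf 1[g(w)=g'(w)]-\mathbf 1[h(w)=g(w)]\big).$$
>
> 3. Return the candidate whose recorded bits have the smallest sum, breaking ties by index.

### 5.2 Effectiveness of the relabeling step

In this subsection the points of $S$, $U$ and $W$ are i.i.d. from $D$. The labels of $S$ are arbitrary. They may depend on the points, but not on the coins of Algorithm 2. We put $\Lambda=\log(3nk/\beta)$ and assume
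$$n\ge 64\,km^3\Lambda/\sigma^2.\tag{2}$$

Call the $3n$ points of $S$ and $U$ the *pool*. Let $\Phi$ consist of the functions
$$(x,y)\mapsto a_{Z+(x,y)}(w)_{y'}-a_{Z+(x,y)}(w)_{y''},$$
where $Z$ is a multiset of $m-1$ pool points with any labels, $w\in W$, and $y',y''\in[k]$. These functions take values in $[-1,1]$, and $\log|\Phi|\le(m+1)\log(3nk)\le2m\Lambda$.

We first show that any labeling of the old points can be imitated on the new points.

**Lemma 5.1.** *With probability at least $1-2\beta$ over the points, the following holds for every labeling of $S$. There are distributions $(p^*_u)_{u\in U}$ on $[k]$ such that, for all $g\in\operatorname{conv}\Phi$,*
$$\frac1N\sum_{u\in U}\sum_yp^*_u(y)\,g(u,y)\le\frac1n\sum_{(x,y)\in S}g(x,y)+\frac\sigma m.\tag{3}$$

*Proof.* Write $\underline g(x)=\min_yg(x,y)$. Let $x_1,\dots,x_n$ be the points of $S$, and let $u_1,\dots,u_n$ be either half of $U$. Consider
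$$\Gamma=\sup_{g\in\operatorname{conv}\Phi}\frac1n\sum_r\big(\underline g(u_r)-\underline g(x_r)\big).$$
Swapping $x_r$ with $u_r$ changes neither $\Phi$ nor the joint law of the points. So the law of $\Gamma$ is unchanged if we multiply the $r$-th summand by an independent uniform sign $\xi_r$.

Condition on the points. The minimum is 1-Lipschitz, and a linear function on $\operatorname{conv}\Phi$ attains its maximum on $\Phi$. Apply Lemma 3.3 and Massart's bound to the $u_r$ and to the $x_r$ separately. The mean of the signed supremum is then at most
$$2\cdot\frac{\sqrt2}{n}\sqrt{nk}\sqrt{2\log|\Phi|}\le4\sqrt2\,\sqrt{km\Lambda/n}.$$
One sign changes the supremum by at most $4/n$. By McDiarmid's inequality, with probability $1-\beta$ it exceeds its mean by at most $\sqrt{8\Lambda/n}\le2\sqrt{km\Lambda/n}$. In that case $\Gamma\le8\sqrt{km\Lambda/n}\le\sigma/m$, by (2).

Suppose this bound holds for both halves of $U$, and fix any labeling of $S$. By the minimax theorem,
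$$\min_{(p_u)}\max_g\Big[\frac1N\sum_{u,y}p_u(y)g(u,y)-\frac1n\sum_Sg(x,y)\Big]=\max_g\Big[\frac1N\sum_u\underline g(u)-\frac1n\sum_Sg(x,y)\Big].$$
Since $g(x,y)\ge\underline g(x)$, the right side is at most $\sigma/m$. ∎

The algorithm never computes $p^*$. It serves only as the comparator in the next lemma.

**Lemma 5.2.** *Fix $S,U,W$ for which some $p^*$ satisfies (3). Then the candidate $S'$ of one run satisfies*
$$\mathbb E\|\mu_{S'}-\mu_S\|_W^2\le5\sigma.$$

*Proof.* **Step 1: the hybrids.** Condition on the scores at the start of round $\tau$. Let $\nu_\tau=\mathbb E\,a_Z$, where $Z$ is a uniform $m$-subset of $U$ labeled independently from the $q_u$. Define
$$F(Z)=\langle a_Z,\nu_\tau-\mu_S\rangle_W\in[-1,1].$$
If $Z$ is the training set in step 1b, then $b$ has conditional mean $\frac12+\frac14F(Z)$.

Let $G_j$ be the mean of $F(Z)$ given $|J|=j$. Then
$$G_m-G_0=\|\nu_\tau-\mu_S\|_W^2.\tag{4}$$
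For $j\ge1$, let $G_j(u,y)$ be the mean of $F(Z)$ given $|J|=j$, $u\in J$ and $y_u=y$. Then $G_j=\frac1N\sum_{u,y}q_u(y)G_j(u,y)$. Define also
$$G_j^*=\frac1N\sum_{u,y}p^*_u(y)\,G_j(u,y).$$

We claim that
$$G_j^*\le G_{j-1}+\frac\sigma m+\frac{3m}n.\tag{5}$$
Let $Z^-$ consist of a uniform $(j-1)$-subset $J^-$ of $U$, labeled from the $q_u$, and a uniform $(m-j)$-subset $I$ of $S$. Put $g(x,y)=F(Z^-+(x,y))$. Then:

- $G_j^*$ is the mean of $g(u,y)$ for $u$ uniform in $U\setminus J^-$ and $y\sim p_u^*$.
- $G_{j-1}$ is the mean of $g(x,y)$ for $(x,y)$ uniform in $S\setminus I$.

For each $Z^-$ we have $g\in\operatorname{conv}\Phi$, with weight $\nu_\tau(w)_{y'}\,\mu_S(w)_{y''}/n$ on the function indexed by $(Z^-,w,y',y'')$. Since $|g|\le1$, replacing $U\setminus J^-$ by $U$ costs at most $2m/N$, and replacing $S\setminus I$ by $S$ costs at most $2m/n$. Now (3) gives (5).

Summing (5) over $j$ and using (4),
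$$\|\nu_\tau-\mu_S\|_W^2\le\sum_{j=1}^m(G_j-G_j^*)+\sigma+\frac{3m^2}n.\tag{6}$$

**Step 2: the regret.** Let $\hat\ell_u(y)=\mathbf 1[u\in J,\ y_u=y]\,b/q_u(y)$ be the increment of $c_u(y)$ in round $\tau$. The distribution $\pi$ was chosen so that $\Pr[|J|=j,\ u\in J]=1/(HN)$ for every $j\ge1$. Hence the conditional mean of $\hat\ell_u(y)$ is
$$\ell_u(y)=\frac1{HN}\sum_{j=1}^m\Big(\frac12+\frac14G_j(u,y)\Big),$$
and therefore
$$\sum_{u}(q_u-p_u^*)\cdot\ell_u=\frac1{4H}\sum_{j=1}^m(G_j-G_j^*).\tag{7}$$

We now show the round in the notation. Track $\log\sum_ye^{-\eta c_u(y)}$ and use $e^{-z}\le1-z+z^2/2$ for $z\ge0$. This gives the usual exponential weights inequality
$$\sum_\tau(p_{\tau,u}-p_u^*)\cdot\hat\ell_{\tau,u}\le\frac{\log k}\eta+\frac\eta2\sum_\tau\sum_yp_{\tau,u}(y)\,\hat\ell_{\tau,u}(y)^2 .$$
We have $\Pr[u\in J]=m/(HN)$ and $p_{\tau,u}\le2q_{\tau,u}$. So each inner sum on the right has mean at most $2km/(HN)$.

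The entries of $\ell_{\tau,u}$ differ by at most $m/(2HN)$, so $(q_{\tau,u}-p_{\tau,u})\cdot\ell_{\tau,u}\le\theta m/(2HN)$. As $p^*$ does not depend on the coins, taking expectations gives
$$\mathbb E\sum_\tau(q_{\tau,u}-p_u^*)\cdot\ell_{\tau,u}\le\frac{\log k}\eta+\frac{\eta Qkm}{HN}+\frac{Q\theta m}{2HN}.$$
Sum over $u$ and multiply by $4H/Q$. The right side becomes
$$\frac{4HN\log k}{\eta Q}+4\eta km+2\theta m\le3\sigma.$$
With (6) and (7), we obtain
$$\mathbb E\|\nu_{\tau^*}-\mu_S\|_W^2\le4\sigma+3m^2/n.$$

**Step 3: drawing the labels.** Given the scores at round $\tau^*$, the labels of $S'$ are independent and $\mu_{S'}$ has mean $\nu_{\tau^*}$. Changing one label moves $\mu_{S'}$ by at most $\sqrt2\,m/N$ in $\|\cdot\|_W$. The Efron–Stein inequality, applied to each coordinate and summed, gives $\mathbb E\|\mu_{S'}-\nu_{\tau^*}\|_W^2\le m^2/N$.

Adding the squared bias and the variance gives at most $4\sigma+4m^2/n$. This is at most $5\sigma$ by (2). ∎

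**Lemma 5.3.** *With probability at least $1-\beta$ over the points, every labeling of $S$ and every labeling $S'$ of $U$ satisfy*
$$\|\mu_{S'}-\mu_S\|^2\le\|\mu_{S'}-\mu_S\|_W^2+4\sigma.$$

*Proof.* There are at most $(3nk)^{2m}$ pairs $Z,Z'$ of labeled $m$-multisets from the pool, and $W$ is independent of the pool. By Hoeffding's inequality, all pairs satisfy $|\langle a_Z,a_{Z'}\rangle-\langle a_Z,a_{Z'}\rangle_W|\le\sigma$, except with probability $2(3nk)^{2m}e^{-2n\sigma^2}\le\beta$. Both average models are convex combinations of the $a_Z$. Expanding the square proves the claim. ∎

**Theorem 5.4 (Drift Estimation).** *Under (2), with probability at least $1-5\beta$, Algorithm 2 returns $S'$ with*
$$\|\mu_{S'}-\mu_S\|\le4\sqrt\sigma .$$

*Proof.* Fix data for which the events of Lemmas 5.1 and 5.3 hold. For a candidate $S'$, write $\Delta(S')=\|\mu_{S'}-\mu_S\|_W^2$. By Lemma 5.2 and Markov's inequality, some candidate has $\Delta\le10\sigma$, except with probability $2^{-L}\le\beta$.

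In step 2, the argument of $\mathrm{bit}$ has mean $\Delta(S')/2$, so each recorded bit has mean $\frac12+\Delta(S')/8$. By Hoeffding's inequality, all $L$ empirical means are accurate to $\sigma/8$, except with probability $2Le^{-B\sigma^2/32}\le\beta$. The returned candidate then has $\Delta\le12\sigma$. Lemma 5.3 gives $\|\mu_{S'}-\mu_S\|^2\le16\sigma$. ∎

### 5.3 Privacy of the predictor

We now return to Algorithm 1 and make no assumption on the data. Let $L_i,Q_i,B_i$ be the values used by Algorithm 2 in phase $i$, and put
$$V_i=L_i(Q_i+B_i)\Big(\frac{4m}{n_i}\Big)^2+4n_iv_i\Big(\frac{km}{\rho\,n_i}\Big)^2 .$$

**Theorem 5.5 (Privacy Estimation).** *Let $n\ge m$, $\varepsilon\le1$ and $1/2\ge\delta_0\ge\delta_1\ge\cdots>0$. Suppose that for all $i$,*
$$V_i\le\frac{\varepsilon^2}{16\log(1/\delta_i)}.\tag{8}$$
*Then Algorithm 1 is $(\varepsilon,\delta_0)$-private. More precisely, condition on any history in which the differing record is submitted in phase $i$, where training examples count as phase 0. Then the two views are $(\varepsilon,\delta_i)$-indistinguishable.*

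*Proof.* Let $*$ be the index of the differing record. The two worlds have the same law until it is submitted, so the second statement implies the first. Condition on the history up to that moment. Fix also the remaining coins of the adversary and all future values of $\tau^*$.

We give the adversary a longer transcript, with four kinds of entries in their order of occurrence:

1. for each round of Algorithm 2, the set $J\setminus\{*\}$ and the labels $y_u$ of its members;
2. for each candidate, the labels of all points other than $*$;
3. every value returned by $\mathrm{bit}$;
4. every individual vote on a query other than $*$.

The transcript determines the view of the adversary, and hence its later queries. It also determines the scores $c_u$ for $u\ne*$, the winning candidates, and the labels of all stored points other than $*$. The only part of the stored state it does not determine is the point $*$ with its own scores and labels. We call this the *hidden state*. Entries of the first two kinds do not depend on the hidden state, so they have the same conditional law in both worlds.

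Say that a bit or a vote *touches* $*$ if $*$ belongs to a training set used to compute it, or is the point $w$. Given the preceding transcript, this event is independent of the hidden state and has the same probability $\lambda$ in both worlds. If it does not occur, the entry has the same law in both worlds.

*Bits.* We claim that $\lambda\le2m/n_i$ in phase $i$. If $*\in W_i$, then $\lambda=1/n_i$. If $*\in S_i$, or if $*\in U_i$ and the bit comes from step 2, the claim is a union bound over two subsets.

The remaining case is $*\in U_i$ in step 1d, where the transcript already shows $J\setminus\{*\}$. Let this set have size $j$, and write $N=2n_i$. If $j=m$, then $*\notin J$. Otherwise the conditional odds of $*\in J$ are
$$\frac{\pi_{j+1}/\binom N{j+1}}{\pi_j/\binom Nj}\le\frac{j+1}{N-j}\le\frac m{n_i}.$$
The training set of $h^{\rm new}$ contains $*$ with probability $m/N$. This proves the claim.

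Whatever the hidden state, a bit has mean in $[1/4,3/4]$. So its probabilities in the two worlds differ by at most $\lambda/2$, and their ratio is at most $1+2\lambda\le e^{4m/n_i}$.

*Votes.* Here $\lambda\le m/n_i$, and every label has probability at least $\rho/k$. The ratio is at most $1+\lambda k/\rho\le e^{km/(\rho n_i)}$.

A record submitted in phase $i$ is deleted by the end of phase $i+1$, and $\lambda=0$ afterwards. The sum of the squared privacy parameters is therefore at most $V_i+V_{i+1}\le\varepsilon^2/(8\log(1/\delta_i))$. Lemma 3.2 applies to the transcript, and the view is a function of the transcript. ∎

## 6 Sample complexity and running time

Let $\alpha,\beta,\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$. In phase $i$, run Algorithm 2 with
$$\sigma_i=\frac{\alpha^2}{1024\,(i+1)^4},\qquad\beta_i=\frac{\beta}{2^{i+4}}.$$
We use one of two rules for answering queries.

- The *single-voter rule* has $\rho=\alpha/2$ and $v_i=1$. Its hypothesis is the randomized model $(1-\rho)\mu_{S_i}+\rho\mathbf 1/k$.
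- The *plurality rule* has $\rho=1/16$ and $v_i=\lceil32\log(4n_i/\beta_i)\rceil$. Its hypothesis is the plurality of the voters, a deterministic function selected before the query arrives.

**Theorem 6.1 (Main Theorem).** *There is an absolute constant $C$ such that the following holds for every learner satisfying Assumption 3.4. Put $\kappa=\log(nk/(\beta\delta))$ and suppose that*
$$n\ge\frac{C\kappa^4}{\varepsilon^2}\Big(\frac{km^3}{\alpha^4}+\frac{k^2m^2}{\alpha^2}\Big).\tag{9}$$

1. *With either rule, Algorithm 1 is $(\varepsilon,\delta)$-private.*
2. *For every $P$, with probability at least $1-\beta$, all hypotheses of the single-voter rule have risk at most $\mathcal E^*+\alpha$.*
3. *For every $P$, with probability at least $1-\beta$, all hypotheses of the plurality rule have risk at most $64\mathcal E^*+32\alpha$.*
4. *In the worst case, the $t$-th query costs $O(km\,\alpha^{-4}\kappa^3\log^{10}(2t))$ calls, and $O(km)$ times as many other operations.*

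*Proof.* **Parameters.** Put $\delta_i=\delta/(2^{i+4}n_i)$ and $M=\varepsilon^{-2}(km^3/\alpha^4+k^2m^2/\alpha^2)$. We have the following estimates:

- $H$ and $\log k$ are $O(\kappa)$.
- $L_i$, $v_i$, $\log(3n_ik/\beta_i)$ and $\log(1/\delta_i)$ are $O((i+1)\kappa)$.
- $\sigma_i^{-2}=O((i+1)^8/\alpha^4)$ and $\rho\ge\alpha/16$.

It follows that
$$L_i(Q_i+B_i)=O\big(n_i\,km\,\alpha^{-4}\kappa^3(i+1)^{10}\big)\tag{10}$$
and
$$V_i\log(1/\delta_i)=O\big(\varepsilon^2M\kappa^4(i+1)^{11}/n_i\big).$$
So (2) and (8) hold in phase $i$ once $2^in\ge C'M\kappa^4(i+1)^{11}$, for an absolute constant $C'$. Since $(i+1)^{11}/2^i$ is bounded, (9) implies both conditions in every phase.

**Privacy.** Apply Theorem 5.5.

**Accuracy.** In each phase, the points of $S_i$, $U_i$ and $W_i$ are i.i.d. from $D$, and the labels of $S_i$ are fixed before Algorithm 2 draws its coins. So Theorem 5.4 applies. Except with probability $\sum_i5\beta_i=5\beta/8$,
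$$\sum_{i\ge0}\|\mu_{S_{i+1}}-\mu_{S_i}\|\le\sum_{i\ge0}\frac{\alpha}{8(i+1)^2}\le\frac\alpha4 .$$
By Proposition 4.1 and (2), we have $\mathcal E(\mu_{S_0})\le\mathcal E^*+\alpha/4$ except with probability $\beta/16$. By (1), on these events,
$$\mathcal E(\mu_{S_i})\le R:=\mathcal E^*+\alpha/2\qquad\text{for all }i.$$
The random labels of the single-voter rule add at most $\rho=\alpha/2$. This proves part 2.

For part 3, fix $S_i$ with $\mathcal E(\mu_{S_i})\le R$. Call a voter *bad* if it is one of the random constants or has risk above $16R$. By Markov's inequality, a voter is bad with probability at most $1/8$. By Hoeffding's inequality, more than $v_i/4$ voters are bad with probability at most $e^{-v_i/32}\le\beta_i/(4n_i)$. Over all queries, these probabilities sum to at most $\beta/8$.

Suppose at most $v_i/4$ voters are bad. Wherever the plurality errs, at least half of the voters err, so at least $v_i/4$ good voters err. By Markov's inequality, the plurality has risk at most $4\cdot16R=64R$. The total failure probability is at most $13\beta/16$.

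**Time.** Each round of Algorithm 2, and each repetition in its step 2, takes at most four calls and $O(km)$ other operations, since $q_u$ is computed only when needed. Initialization and saving candidates take $O(L_in_ik)$ operations in total. The work is spread over $n_i$ queries, and each answer takes at most $v_i$ further calls. If query $t$ lies in phase $i$, then $2^i\le t$. Part 4 now follows from (10). ∎

Call a predictor *polynomial-time* if its sample size is polynomial in the usual PAC parameters, $1/\varepsilon$ and $\log(1/\delta)$, and its time on query $t$ is polynomial in these and $\log t$.

**Corollary 6.2.** *A concept class has a polynomial-time private everlasting predictor if and only if it is PAC learnable in polynomial time, properly or improperly.*

*Proof.* To reach error $\alpha'$, take the PAC learner with error and failure probability both $\alpha'/256$. Then $\mathcal E^*\le\alpha'/128$ for every realizable $P$. The plurality rule with $\alpha=\alpha'/64$ has risk at most $\alpha'$ at all times, with probability $1-\beta$. Conversely, the first hypothesis of an everlasting predictor meets the PAC guarantee. ∎

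**Corollary 6.3.** *Halfspaces in $\mathbb Q^d$ have a polynomial-time private everlasting predictor with error $\alpha$ that uses $\tilde O(d^3/(\alpha^7\varepsilon^2))$ labeled examples. This number does not depend on the bit length of the points.*

*Proof.* Linear programming finds a consistent halfspace in time polynomial in the input length. With $m=O((d/\alpha)\log(1/\alpha))$, such a learner has expected risk at most $\alpha/128$ (Blumer et al., 1989). Apply Theorem 6.1 as in Corollary 6.2. ∎

**Remark 6.4** (finite precision). We count a draw from a uniform or explicitly given rational distribution as one operation, and take $\alpha$ rational. Exact exponentials are not needed. The proofs use only that $q_u$ is a fixed function of $c_u$ with $q_u\ge(1-\theta)p_u$.

We may therefore round $q_u$ to a distribution whose entries are multiples of $1/\lceil8k/\theta\rceil$ and are at least $(1-\theta)p_u(y)+\theta/(2k)$. The score increments then have denominators at most $\lceil8k/\theta\rceil$. Their least common multiple has $O(k/\theta)$ bits, so the scores can be stored exactly in polynomially many bits.

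**Remark 6.5.** The values $\delta_i$ in the proof, summed over all training examples and all queries, total less than $\delta$. So the predictor also meets the "truly everlasting" privacy requirement of Stemmer (2024).

## 7 Conclusion and future work

Any learner can be turned into a private everlasting predictor with polynomial overhead, which answers the running time question of Naor et al. (2023). The reduction preserves the expected risk of the learner on each distribution up to $\alpha$. Agnostic and distribution-specific guarantees therefore carry over as well. For pseudo labeling itself, the result shows that iteration need not degrade any learner if the labels are chosen by their effect on that learner.

Two questions remain. Our sample size is cubic in $m$, and we do not know the best exponent for an efficient reduction. Also, while privacy holds against arbitrary adaptive queries, our accuracy guarantee requires i.i.d. queries, as in the original definition. We do not know whether an efficient generic reduction exists in Stemmer's robust model, where most queries may be adversarial.
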